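\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{lemma}[theorem]{\indent Lemma}
\newtheorem{corollary}[theorem]{\indent Corollary}
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{definition}{\indent Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sn}{\mathbb{S}}
\newcommand{\code}{\mathcal{C}}

\title{Pattern-free permutation codes, sharp thresholds and a strengthening of the LYM and Kraft inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Visk and Riet showed that the densities of an antichain in the levels of a level-regular graded poset sum to at most 1, and deduced Kraft inequalities for permutation codes. We add to their inequality non-negative terms of every higher degree, with coefficients that measure the growth of shadows. Our main work is to bound these coefficients for permutations ordered by pattern containment. We prove that any set of permutations of length $n$ and density $\mu$ has an upper shadow of density at least $\mu+c\,\mu(1-\mu)\log(n+1)/n$, where $c>0$ is an absolute constant. This exceeds the eigenvalue bound by an unbounded factor. It follows that a pattern-free code cannot have densities bounded away from zero at two large lengths whose ratio is bounded away from 1. It also follows that every permutation class has a sharp threshold, of width $O(n/\log n)$ when it lies at length $n$. We do not know whether the logarithm is optimal.
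\end{abstract}

\section{Introduction}
In the rank modulation scheme for flash memories~\cite{rank}, a block of cells stores the permutation given by the relative order of its charges. If only some of the cells are read, what is seen is a pattern in that permutation. A variable-length code in which no codeword is a pattern in another is called pattern-free, and one would like to know how many codewords of each length it can have.

Visk and Riet~\cite{vr} gave a necessary condition. Their main theorem is an inequality of Lubell--Yamamoto--Meshalkin (LYM) type for level-regular graded posets, and it yields a Kraft inequality for pattern-free codes. They also showed that the condition is not sufficient, by ruling out certain parameters for which the Kraft sum is exactly 1.

In this paper we strengthen their theorem, and show that for pattern-free codes it omits terms that grow without bound. Write $\alpha_i$ for the proportion of permutations of length $i$ that are codewords. Already the quadratic part of our inequality,
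\[
\sum_i\alpha_i+\sum_{i<j}\Big((j/i)^{c\log j}-1\Big)\alpha_i\alpha_j\le 1,
\]
forces a long code with Kraft sum bounded away from zero to have nearly all of that sum on lengths $(1+o(1))n$ for a single $n$. Here $c>0$ is an absolute constant.

Polynomial LYM inequalities were proved by Bey~\cite{bey} for the lattices of subsets, subspaces and submultisets, and extending their form to all level-regular posets is not difficult. The new ingredient is a shadow inequality for the pattern order, which supplies the factor $\log j$ in the exponent. Eigenvalue methods give only a constant there.

\section{Notation}
We write $[n]:=\{1,\dots,n\}$, and $\#X$ or $|X|$ for the size of $X$. Logarithms are natural. The set of permutations of $[n]$ is $\Sn_n$. We call $\sigma\in\Sn_m$ a \emph{pattern in} $\tau\in\Sn_n$ if some $m$ entries of $\tau$, not necessarily consecutive, are in the same relative order as the entries of $\sigma$. For example, $213$ is a pattern in $\mathbf{3}\,5\,\mathbf{1}\,\mathbf{4}\,2$. This relation makes $\bigcup_{n\ge0}\Sn_n$ into the \emph{pattern poset}. A \emph{permutation class} is a set of permutations closed under taking patterns.

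Let $Q:=[0,1]^2$, with Lebesgue measure. A tuple $z\in Q^n$ with distinct abscissae and distinct ordinates has a \emph{pattern} in $\Sn_n$, found by reading the ranks of the ordinates from left to right. If $z$ is uniformly random, so is its pattern. We ignore the null set of tuples with ties. For $S\subseteq[n]$ put $z_S:=(z_i)_{i\in S}$, and let $z_{-i}$ be $z$ with $z_i$ deleted. If $\phi$ is a symmetric function on $Q^N$ and $x\in Q^m$ with $m\le N$, then
\[
\phi[x]:=\int_{Q^{N-m}}\phi(x,y)\,dy
\]
is its mean when $m$ of the points are placed at $x$ and the rest are random.

\section{Pattern-free permutation codes}
We identify a code with its set of codewords.

\begin{definition}
A \emph{permutation code} is a set $\code\subseteq\Sn_1\cup\dots\cup\Sn_k$ for some $k$. It is \emph{pattern-free} if no codeword is a pattern in a different codeword. Its \emph{densities} are $\alpha_i:=\#(\code\cap\Sn_i)/i!$, and its \emph{Kraft sum} is $\mathbb{P}_{\code}:=\sum_i\alpha_i$.
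\end{definition}

The Kraft sum is called the permutation constant in~\cite{vr}, where the following is proved.

\begin{proposition}\label{kraft}
Every pattern-free permutation code has $\mathbb{P}_{\code}\le1$.
\end{proposition}

For classical prefix-free codes, the Kraft inequality is also sufficient for a code with the given lengths to exist. This is the converse part of McMillan's theorem. We shall see in Section~\ref{sec:converse} how far it is from being true for pattern-free codes.

\section{A strengthening of the LYM and Kraft inequalities}

\subsection{Level-regular graded posets}
Let $P$ be a graded poset with finite non-empty levels $P^{(0)},P^{(1)},\dots$, of which there may be infinitely many. As in~\cite{vr}, edges of the Hasse diagram may have multiplicities, and $P$ is \emph{level-regular} if any two consecutive levels induce a biregular multigraph. For $X\subseteq P^{(i)}$, the \emph{density} is $\mu(X):=\#X/\#P^{(i)}$, and the \emph{upper shadow} $\delta^+(X)$ consists of the elements covering a member of $X$. For $A\subseteq P$ put $\alpha_i:=\mu(A\cap P^{(i)})$.

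The pattern poset is level-regular. Join $\tau\in\Sn_{n+1}$ to $\sigma\in\Sn_n$ once for each entry of $\tau$ whose deletion leaves $\sigma$; the degrees are then $n+1$ and $(n+1)^2$. Pattern-free codes are antichains in this poset, so Proposition~\ref{kraft} is a case of the main theorem of~\cite{vr}, which we now state. It has antecedents in the work of Baker~\cite{baker} and Kleitman~\cite{kleitman}.

\begin{proposition}\label{lym}
Every antichain in a level-regular graded poset with finite levels satisfies $\sum_i\alpha_i\le1$.
\end{proposition}

Behind it is the local LYM inequality $\mu(\delta^+(X))\ge\mu(X)$. We shall keep track of the slack in that inequality.

\begin{definition}
A number $\kappa\ge1$ is \emph{admissible at level $i$} if, for every $X\subseteq P^{(i)}$, the densities $x:=\mu(X)$ and $y:=\mu(\delta^+(X))$ satisfy
\begin{equation}\label{adm}
y(1-x)\ge\kappa\,x(1-y).
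\end{equation}
\end{definition}

The usual source of admissible numbers is the eigenvalue bound of Tanner~\cite{tanner}; see Rossman~\cite{rossman} for its use in the lattice of subspaces. Let $(a,b)$ be a uniformly random edge from $P^{(i)}$ to $P^{(i+1)}$, and let $\theta_i\in[0,1]$ be the largest correlation between a function of $a$ and a function of $b$. This is the second singular value of the normalised adjacency matrix, and $\theta_i<1$ when the two levels induce a connected graph.

\begin{proposition}\label{tanner}
Every $\kappa\ge1$ with $\kappa\theta_i^2\le1$ is admissible at level $i$. In particular, $1$ is admissible.
\end{proposition}

\begin{proof}
Both $a$ and $b$ are uniform, and $a\in X$ implies $b\in\delta^+(X)$. The indicators of these events therefore have covariance $x(1-y)$. Hence $x^2(1-y)^2\le\theta_i^2\,x(1-x)\,y(1-y)$, which gives~(\ref{adm}).
\end{proof}

In the pattern poset, Proposition~\ref{tanner} gives no more than $\kappa=1+O(1/n)$ at level $n$. Indeed, consider the event that the first entry is smaller than the last. It is affected by a random deletion with probability at most $2/(n+1)$, so $\theta_n\ge1-4/(n+1)$ for $n\ge2$.

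\subsection{The main theorem}
Part (a) below extends the form of Bey's inequalities~\cite{bey}; for an earlier sharpening of the LYM inequality for sets, see~\cite{efkss}. Part (b) is the substance of the theorem. A gain of order $(\log n)/n$ is familiar from the theorem of Kahn, Kalai and Linial~\cite{kkl} and from the robust Kruskal--Katona theorem of O'Donnell and Wimmer~\cite{ow}. There one must exclude families in which a few coordinates have large influence. For patterns, no family has to be excluded.

\begin{theorem}\label{main}
There are absolute constants $c_0,c_1>0$ such that the following hold.

(a) Let $P$ be a level-regular graded poset with finite levels. Let $\kappa_i$ be admissible at level $i$ for each level below the top, and put $\kappa_{ij}:=\kappa_i\kappa_{i+1}\cdots\kappa_{j-1}$. Then every antichain $A\subseteq P$ satisfies
\begin{equation}\label{poly}
\sum_{r\ge1}\ \sum_{i_1<\dots<i_r}\alpha_{i_1}\cdots\alpha_{i_r}\prod_{s=2}^{r}\big(\kappa_{i_{s-1}i_s}-1\big)\le1.
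\end{equation}

(b) In the pattern poset, for every $n\ge1$ and every $X\subseteq\Sn_n$,
\begin{equation}\label{local}
\mu(\delta^+(X))\ge\mu(X)+c_0\,\frac{\log(n+1)}{n}\,\mu(X)\big(1-\mu(X)\big).
\end{equation}

(c) Every pattern-free permutation code satisfies~(\ref{poly}) with $(j/i)^{c_1\log j}$ in place of $\kappa_{ij}$.
\end{theorem}

All terms of~(\ref{poly}) are non-negative, and those with $r=1$ make up the sum in Proposition~\ref{lym}.

\begin{proof}
We prove (a) and deduce (c) from (b). Part (b) is proved in Section~\ref{sec:local}.

Let $X_j$ be the set of elements of $P^{(j)}$ that lie above or are equal to a member of $A$, and let $q_j:=1-\mu(X_j)$. As $A$ is an antichain, $\delta^+(X_j)$ and $A\cap P^{(j+1)}$ are disjoint subsets of $X_{j+1}$. Solving~(\ref{adm}) for $1-y$, we obtain
\[
q_{j+1}\le\psi_j(q_j)-\alpha_{j+1},\qquad\text{where}\quad\psi_j(q):=\frac{q}{q+\kappa_j(1-q)}.
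\]
The function $\psi_j$ is increasing on $[0,1]$. Define recursively
\[
D_j:=1+\sum_{i<j}(\kappa_{ij}-1)W_i,\qquad W_j:=\alpha_jD_j,\qquad N_j:=1-\sum_{i\le j}W_i.
\]
Then $W_j$ is the sum of the terms of~(\ref{poly}) with $i_r=j$. Also $N_j\le1\le D_j$, and
\[
D_{j+1}-N_j=\sum_{i\le j}\kappa_{i,j+1}W_i=\kappa_j(D_j-N_j).
\]
We claim that $q_j\le N_j/D_j$. For $j=0$ both sides equal $1-\alpha_0$. If the claim holds for $j$, then
\[
q_{j+1}\le\psi_j(N_j/D_j)-\alpha_{j+1}=\frac{N_j}{D_{j+1}}-\alpha_{j+1}=\frac{N_{j+1}}{D_{j+1}}.
\]
Thus $N_j\ge0$ for all $j$, which is (a).

For (c) we may assume $c_0\le1$. Since $y(1-x)-x(1-y)=y-x$ and $1-x\ge1-y$, inequality~(\ref{local}) shows that $\kappa_n:=1+c_0\log(n+1)/n$ is admissible at level $n\ge1$. Take $\kappa_0:=1$. Using $\log(1+t)\ge t/2$ on $[0,1]$, we get for $1\le i<j$
\[
\log\kappa_{ij}\ge\frac{c_0}{2}\int_i^j\frac{\log t}{t}\,dt=\frac{c_0}{4}\log(ij)\log(j/i)\ge\frac{c_0}{4}\log j\,\log(j/i).
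\]
So (c) holds with $c_1:=c_0/4$.
\end{proof}

\section{The local LYM inequality for patterns}\label{sec:local}
We now prove Theorem~\ref{main}(b). Fix $X\subseteq\Sn_n$ and put
\[
\mu:=\mu(X),\qquad\gamma:=\mu(\delta^+(X))-\mu.
\]
Let $f:Q^n\to\{0,1\}$ indicate that the pattern lies in $X$, and let $h:Q^{n+1}\to\{0,1\}$ indicate that it lies in $\delta^+(X)$. Both are symmetric, and $f(z_{-i})\le h(z)$ for all $i$. Hence
\[
\Delta(z):=h(z)-\frac1{n+1}\sum_{i=1}^{n+1}f(z_{-i})
\]
is a symmetric function with values in $[0,1]$ and mean $\gamma$. If $1\le m\le n/2$ and $x\in Q^m$, then
\begin{equation}\label{step}
f[x_{-m}]\le h[x]\le f[x]+2\Delta[x].
\end{equation}
The first inequality comes from deleting $x_m$. For the second, write $\Delta$ as the average of the non-negative functions $h(z)-f(z_{-i})$. At least half of the indices have $i>m$, and each of these contributes $h[x]-f[x]$.

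The overall plan is that of the sharp threshold theorems of Friedgut and Bourgain~\cite{friedgut} and of Keevash, Lifshitz, Long and Minzer~\cite{kllm}: if $\gamma$ is small, then fixing a few points should noticeably change the mean of $f$. What is particular to patterns is that this cannot happen. We can push the fixed points apart by stretching the square, at little cost to the mean of $f$, until they are hidden among the random points.

Below, $C>1$ denotes an absolute constant whose value may increase from one occurrence to the next.

\subsection{Functions of random points}
For a bounded function $\phi$ on $Q^n$, let $\E_i\phi$ be its average over $z_i$, and let $L_i\phi:=\phi-\E_i\phi$. Write $\E_S$ and $L_S$ for the products of these operators over $i\in S$. The Efron--Stein decomposition (see~\cite{odonnell}, Ch.~8) is the orthogonal sum $\phi=\sum_R\phi^{=R}$, where $\phi^{=R}:=L_R\E_{[n]\setminus R}\phi$. We say $\phi$ has \emph{degree at most $d$} if $\phi^{=R}=0$ for $|R|>d$. We have $L_S\phi=\sum_{R\supseteq S}\phi^{=R}$, and these summands remain orthogonal when $z_S$ is fixed. So the function of $z_S$ defined by $I_S(\phi):=\E[(L_S\phi)^2\mid z_S]$ satisfies
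\begin{equation}\label{inf}
I_S(\phi)=\sum_{R\supseteq S}\E\big[(\phi^{=R})^2\mid z_S\big].
\end{equation}
If $\phi$ has degree at most $d$, then for every $T\subseteq[n]$ this gives
\begin{equation}\label{codeg}
\sum_{S\supseteq T}\E[I_S(\phi)\mid z_T]=\sum_{R\supseteq T}2^{|R\setminus T|}\,\E\big[(\phi^{=R})^2\mid z_T\big]\le2^dI_T(\phi).
\end{equation}

The next proposition is a form of the global hypercontractive inequality of~\cite{kllm}. We include a proof of the version we need.

\begin{proposition}\label{hyper}
If $\phi$ is bounded and has degree at most $d$, then $\E\phi^4\le16^d\sum_{S\subseteq[n]}\E[I_S(\phi)^2]$.
\end{proposition}

\begin{proof}
Let $a$ be a fixed vector and $b$ a bounded random vector of mean zero in a real Hilbert space. Expand $(\|a\|^2+\langle a,b\rangle+\|b\|^2/4)^2$, and use the Cauchy--Schwarz inequality and $2\|a\|\|b\|^3\le\|a\|^2\|b\|^2+\|b\|^4$. This gives
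\begin{equation}\label{hilbert}
\E\|a+b/2\|^4\le\big(\|a\|^2+\E\|b\|^2\big)^2+\E\|b\|^4.
\end{equation}
Put $M_i:=\E_i+L_i/2$. We show by induction on $n$ that every bounded $\psi$ satisfies
\[
\E(M_1\cdots M_n\psi)^4\le\sum_S\E[I_S(\psi)^2].
\]
The case $n=0$ is trivial. For the step, apply the induction hypothesis to $M_n\psi$ with $z_n$ fixed. It bounds the left side by $\sum_{S\subseteq[n-1]}\E\|a_S+b_S/2\|^4$, where $a_S:=\E_nL_S\psi$, $b_S:=L_{S\cup\{n\}}\psi$, and the norm is that of $L^2$ in the variables indexed by $[n-1]\setminus S$. Now apply~(\ref{hilbert}) in $z_n$ with $z_S$ fixed, noting that $\|a_S\|^2+\E_n\|b_S\|^2=I_S(\psi)$ and $\|b_S\|^2=I_{S\cup\{n\}}(\psi)$.

Finally take $\psi:=\sum_R2^{|R|}\phi^{=R}$. Then $M_1\cdots M_n\psi=\phi$, and $I_S(\psi)\le4^dI_S(\phi)$ by~(\ref{inf}).
\end{proof}

\subsection{Planting points}
We use a variant of the notion of a spread measure from the theory of thresholds~\cite{fknp}.

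\begin{definition}
A measure $\nu$ on $Q^m$, of total mass $|\nu|$, is \emph{$B$-spread} if for every $T\subseteq[m]$ its projection to $Q^T$ has a density bounded by $Bn^{|T|}/|T|!$. For $T=\emptyset$ this means $|\nu|\le B$.
\end{definition}

Projections of a $B$-spread measure are $B$-spread. Given a measure $\nu$ on $Q^m$ with density $w$, and $N\ge m$, its \emph{planted density} on $Q^N$ is
\[
\rho(z):=\E_\iota\,w(z_{\iota(1)},\dots,z_{\iota(m)}),
\]
where $\iota:[m]\to[N]$ is a uniformly random injection. Then $\E\rho=|\nu|$, and $\int\phi[x]\,d\nu=\E[\phi\rho]$ for symmetric $\phi$. Suppose that each projection of $\nu$ to $t$ coordinates has density at most $w_t$. For $J\subseteq[N]$ and $T\subseteq[m]$, the probability that $\iota^{-1}(J)=T$ is at most $(|J|/N)^{|T|}$. Therefore
\begin{equation}\label{cond}
\E[\rho\mid z_J]\le\sum_{T\subseteq[m]}(|J|/N)^{|T|}\,w_{|T|}.
\end{equation}

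\begin{lemma}\label{plant}
If $1\le m\le n$ and $\nu$ is a $B$-spread measure on $Q^m$, then
\[
\int\Delta[x]\,d\nu\le C^mB^{3/4}|\nu|^{1/4}\gamma^{3/4}.
\]
\end{lemma}

\begin{proof}
Let $\rho$ be the planted density on $Q^{n+1}$. If $|J|\le3m$, then~(\ref{cond}) gives
\[
\E[\rho\mid z_J]\le B\sum_{T\subseteq[m]}\frac{(3m)^{|T|}}{|T|!}\le2^me^{3m}B.
\]
For $k\le3$, the function $\rho^k$ is an average of non-negative functions, each depending on at most $3m$ points. Hence $\E\rho^{k+1}\le2^me^{3m}B\,\E\rho^k$, and so $\E\rho^4\le(2^me^{3m}B)^3|\nu|$. By H\"older's inequality and $0\le\Delta\le1$, we have $\E[\Delta\rho]\le(\E\rho^4)^{1/4}\gamma^{3/4}$.
\end{proof}

\subsection{Stretching the square}
The following lemma is the only place where we use that $f$ depends on the pattern alone.

\begin{lemma}\label{stretch}
Let $n$ be larger than a suitable absolute constant and let $1\le m\le\log n$. If $\nu$ is a $B$-spread measure on $Q^m$, then
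\[
\int(f[x]-\mu)\,d\nu\le C^m\Big(n^{5/8}B^{3/4}|\nu|^{1/4}\gamma^{3/4}+n^{-1/8}|\nu|\Big).
\]
\end{lemma}

\begin{proof}
Let $\xi_1<\dots<\xi_m$ and $\eta_1<\dots<\eta_m$ be the order statistics of two independent samples of $m$ uniform points of $[0,1]$. For $x\in Q^m$ define $x^*\in Q^m$ by $x_i^*:=(\xi_k,\eta_l)$, where $k$ and $l$ are the ranks of the abscissa and the ordinate of $x_i$ within $x$. Put
\[
x(u):=(1-u)x+ux^*,\qquad U:=n^{-3/8}\le1/2.
\]
The ranks of the points of $x(u)$ do not depend on $u\in[0,1]$. We shall show that $f[x(u)]$ falls only a little on $[0,U]$, on average, and that $f[x(U)]$ is on average close to $\mu$.

\emph{Step 1: the derivative along the path.} Fix $\xi$, $\eta$ and $x$. The vertical lines through the points of $x(u)$ cut $Q$ into strips of widths $a_0(u),\dots,a_m(u)$. The horizontal lines cut it into strips of widths $b_0(u),\dots,b_m(u)$. All these widths are affine in $u$.

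Let $N:=n-m$. Suppose we are told, for each of the $N$ random points, the vertical and the horizontal strip containing it. The orders within the strips are then uniform and independent, so the conditional law of the pattern does not depend on the widths. Hence $f[x(u)]=\Phi(a(u),b(u))$ for a polynomial
\[
\Phi(a,b)=\sum_{\mathbf s,\mathbf t\in\{0,\dots,m\}^N}\pi(\mathbf s,\mathbf t)\prod_{j=1}^Na_{s_j}b_{t_j},
\]
whose coefficients are conditional probabilities that do not depend on $u$. At $(a(u),b(u))$, the derivative $\partial\Phi/\partial a_s$ equals $N$ times the mean of $f[x(u),y]$ over $y$ in the vertical strip $s$. The same holds for $b_t$ and horizontal strips. Since $a_s'(u)=(a_s(1)-a_s(u))/(1-u)$, and likewise for $b_t$, the chain rule gives
\[
\frac{d}{du}f[x(u)]=\frac{2N}{1-u}\int_Q\big(f[x(u),y]-f[x(u)]\big)\,p(y)\,dy.
\]
Here $p$ is the probability density, depending on $x$, $\xi$, $\eta$ and $u$, that takes the value
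\[
\frac12\left(\frac{a_s(1)}{a_s(u)}+\frac{b_t(1)}{b_t(u)}\right)
\]
where the vertical strip $s$ meets the horizontal strip $t$. As $a_s(u)\ge ua_s(1)$ and $b_t(u)\ge ub_t(1)$, we have $p\le1/u$. By~(\ref{step}), $f[x(u),y]-f[x(u)]\ge-2\Delta[x(u),y]$. Consequently
\begin{equation}\label{path}
f[x]\le f[x(U)]+8n\int_0^U\!\!\int_Q\Delta[x(u),y]\,p(y)\,dy\,du.
\end{equation}

\emph{Step 2: the measure stays spread.} Fix $\xi$, $\eta$ and $0<u\le U$. Let $\nu_u$ be the image of $p(y)\,dy\,d\nu(x)$ under $(x,y)\mapsto(x(u),y)$. It is a measure on $Q^{m+1}$ of mass $|\nu|$.

Let $T\subseteq[m]$ and $t:=|T|$. Split $Q^m$ into at most $4^m$ parts, according to the set of horizontal ranks and the set of vertical ranks occupied by the points $x_i$ with $i\in T$. On each part, $x(u)_T$ is a function of $x_T$ alone. This function preserves the horizontal and vertical orders of the $t$ points. Once those orders are fixed, it is multiplication by $1-u$ followed by a translation. So it is injective, with Jacobian $(1-u)^{2t}\ge4^{-m}$.

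It follows that the projection of $\nu_u$ to $Q^T$ has density at most $16^mBn^t/t!$. Including the point $y$ multiplies this bound by at most $1/u$. Therefore $\nu_u$ is $B_u$-spread, where
\[
B_u:=16^m(m+1)\Big(1+\frac1{nu}\Big)B.
\]
Since $nU\ge1$, we have $\int_0^U(1+1/(nu))^{3/4}du\le U+4U(nU)^{-3/4}\le5U$. Integrate~(\ref{path}) against $\nu$, apply Lemma~\ref{plant} to each $\nu_u$, and average over $\xi$ and $\eta$. As $nU=n^{5/8}$, we get
\begin{equation}\label{after}
\int f[x]\,d\nu\le\int\E_{\xi,\eta}f[x(U)]\,d\nu+C^mn^{5/8}B^{3/4}|\nu|^{1/4}\gamma^{3/4}.
\end{equation}

\emph{Step 3: the moved points are hidden.} Fix $x$, and let $\xi$ and $\eta$ be random. Any $t$ specified order statistics of a sample of size $m$ have joint density at most $m^t$, by a union bound over the sample points that realise them. So any $t$ points of $x(U)$ have joint density at most $(m/U)^{2t}$.

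Let $\rho$ be the planted density on $Q^n$ of the law of $x(U)$. Then $\E\rho=1$. For $|J|=m$ and $n$ large,~(\ref{cond}) gives
\[
\E[\rho\mid z_J]\le\Big(1+\frac{m^3}{nU^2}\Big)^m\le\exp(m^4n^{-1/4})\le1+2m^4n^{-1/4}.
\]
As $\rho$ is an average of non-negative functions of $m$ points, $\E\rho^2$ obeys the same bound. Hence
\[
\E_{\xi,\eta}f[x(U)]-\mu=\E[f\cdot(\rho-1)]\le\sqrt2\,m^2n^{-1/8}.
\]
Substituting this in~(\ref{after}) proves the lemma.
\end{proof}

\subsection{Proof of the shadow inequality}
\begin{proof}[Proof of Theorem~\ref{main}(b)]
We may assume $V:=\mu(1-\mu)>0$. Define $K:=n\gamma/V$. We must show that $K\ge c_0\log(n+1)$.

Let $z'$ be $z\in Q^n$ with $z_i$ resampled. Both tuples arise by deleting a point from the same $n+1$ random points, and at those points
\begin{equation}\label{swap}
|f(z)-f(z')|\le(h-f(z))+(h-f(z')).
\end{equation}
Hence $\E|L_if|\le2\gamma$ and $\E(L_if)^2=\frac12\E|f(z)-f(z')|\le\gamma$. Therefore
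\[
V\le\sum_R|R|\,\E(f^{=R})^2=\sum_i\E(L_if)^2\le KV.
\]
In particular $K\ge1$, which settles all bounded $n$. So let $n$ be large, and put $d:=\lceil2K\rceil\le3K$. We may assume $d\le\log n$, since otherwise we are done. By the last display, the symmetric function
\[
g:=\sum_{1\le|R|\le d}f^{=R}
\]
satisfies $V/2\le\E g^2\le V$. We shall bound $\Sigma:=\sum_i\E(L_ig)^4$ from both sides.

\emph{The lower bound.} By H\"older's inequality and $|L_if|\le1$,
\[
\frac V2\le\sum_i\E(L_ig)^2=\sum_i\E[L_ig\cdot L_if]\le\Sigma^{1/4}\Big(\sum_i\E|L_if|^{4/3}\Big)^{3/4}\le\Sigma^{1/4}(2KV)^{3/4}.
\]
Thus
\begin{equation}\label{lower}
\Sigma\ge\frac{V}{128K^3}.
\end{equation}

\emph{The upper bound.} We have $I_S(L_ig)=I_S(g)$ if $i\in S$, and $I_S(L_ig)=\E_iI_{S\cup\{i\}}(g)$ otherwise. Also $I_S(g)\le I_S(f)$ by~(\ref{inf}). Let $\nu_m$ be the measure on $Q^m$ with density $\binom nmI_{[m]}(g)$. Proposition~\ref{hyper}, Jensen's inequality and symmetry give
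\begin{equation}\label{upper}
\Sigma\le2d\,16^d\sum_{1\le|S|\le d}\E[I_S(g)^2]\le2d\,16^d\sum_{m=1}^d\int I_{[m]}(f)\,d\nu_m.
\end{equation}

Fix $m\in[d]$, and let $T\subseteq[m]$ have size $t$. By symmetry, the $\binom{n-t}{m-t}$ sets $S\supseteq T$ of size $m$ contribute equally to~(\ref{codeg}). So the projection of $\nu_m$ to $Q^T$ has density at most
\[
\binom nm\binom{n-t}{m-t}^{-1}2^dI_T(g)\le\binom nt2^dI_T(g).
\]
Now $I_T(g)\le I_T(f)\le4^t$ and $I_\emptyset(g)\le V$. Hence $\nu_m$ is $8^d$-spread and $|\nu_m|\le2^dV$. Apply Lemmas~\ref{plant} and~\ref{stretch} to the projections of $\nu_m$, using $\gamma=KV/n\le dV/n$. For every non-empty $T\subseteq[m]$ we obtain
\begin{equation}\label{two}
\int\Delta[x_T]\,d\nu_m\le C^dn^{-3/4}V,\qquad\int(f[x_T]-\mu)\,d\nu_m\le C^dn^{-1/8}V.
\end{equation}

It remains to bound $I_{[m]}(f)$ by these integrands. We have $|L_{[m]}f|\le2^m$, and $L_{[m]}$ is a signed sum of the operators $\E_{[m]\setminus T}L_m$ over the sets $T\subseteq[m]$ containing $m$. So
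\begin{equation}\label{point}
I_{[m]}(f)(x)\le2^m\sum_{T:\ m\in T\subseteq[m]}\E\big[\,|L_mf|\ \big|\ z_T=x_T\big].
\end{equation}
For such a $T$, write $x_T=(y_1,\dots,y_t)$ with $y_t=x_m$, and put $y^s:=(y_1,\dots,y_s)$, so that $f[y^0]=\mu$. By~(\ref{swap}), the corresponding summand is at most
\[
\big(h[y^t]-f[y^t]\big)+\big(h[y^t]-f[y^{t-1}]\big).
\]
By~(\ref{step}), the first bracket is at most $2\Delta[y^t]$. Also by~(\ref{step}), each $h[y^s]-f[y^{s-1}]$ is non-negative, so the second bracket is at most
\[
\sum_{s=1}^t\big(h[y^s]-f[y^{s-1}]\big)\le f[y^t]-\mu+2\sum_{s=1}^t\Delta[y^s].
\]
Integrating~(\ref{point}) and using~(\ref{two}), we find $\int I_{[m]}(f)\,d\nu_m\le C^dn^{-1/8}V$. By~(\ref{upper}), $\Sigma\le C^dn^{-1/8}V$.

Comparison with~(\ref{lower}) gives $n^{1/8}\le128K^3C^d$. As $1\le K$ and $d\le3K$, this yields $K\ge c_0\log(n+1)$ for an absolute constant $c_0>0$.
\end{proof}

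\section{Failure of the converse McMillan theorem, and sharp thresholds}\label{sec:converse}
Keeping only the terms of~(\ref{poly}) that involve two levels $i<j$, and rearranging, we get
\begin{equation}\label{pair}
\kappa_{ij}\,\alpha_i\alpha_j\le(1-\alpha_i)(1-\alpha_j).
\end{equation}
Suppose that levels $i$ and $i+1$ induce a connected graph. By Proposition~\ref{tanner} we may take $\kappa_i>1$, and then~(\ref{pair}) forbids positive densities with $\alpha_i+\alpha_{i+1}=1$. This recovers the counterexample theorem of~\cite{vr}. For pattern-free codes much more is true.

\begin{corollary}\label{limit}
Let $t>1$. A pattern-free code has $\alpha_i\alpha_j\le j^{-c_1\log t}$ whenever $j\ge ti$. Consequently, the possible limits of $(\alpha_i,\alpha_j)$ along sequences of pattern-free codes with $i\to\infty$ and $j/i\to t$ are exactly the points $(\alpha,\beta)\in[0,1]^2$ with $\alpha\beta=0$.
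\end{corollary}

\begin{proof}
Use~(\ref{pair}) with Theorem~\ref{main}(c). For the converse, any set of permutations of a single length is pattern-free.
\end{proof}

Proposition~\ref{kraft} allows the whole triangle $\alpha+\beta\le1$ here, and the eigenvalue bound still allows a region with non-empty interior. Corollary~\ref{limit} also shows that no positive upper bound on the Kraft sum guarantees that a code exists, even when only two lengths $n$ and $2n$ are used.

\begin{corollary}
Let $\code$ be a pattern-free code with Kraft sum $L>0$. Choose $n$ so that $\sum_{i\le n}\alpha_i$ and $\sum_{i\ge n}\alpha_i$ are both at least $L/2$, and suppose that $n\ge2$. Then for every $t>1$,
\[
\sum_{i\le n/t}\alpha_i+\sum_{j\ge tn}\alpha_j\le\frac{4(1-L)}{L\,(n^{c_1\log t}-1)}.
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{main}(c), the quadratic terms of~(\ref{poly}) sum to at most $1-L$. Those with $i\le n/t$ and $j\ge n$ have coefficient at least $n^{c_1\log t}-1$. So the first sum is at most half of the stated bound. The terms with $i\le n$ and $j\ge tn$ give the same for the second sum.
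\end{proof}

The theorem also bears on random permutations. Friedgut and Kalai~\cite{fk} proved that every monotone graph property has a sharp threshold, using a group that acts transitively on the edges. We obtain the counterpart for patterns, with stretching in the role of the group.

\begin{corollary}\label{sharp}
Let $\mathcal D$ be any permutation class, and let $q_n:=\#(\mathcal D\cap\Sn_n)/n!$. If $1\le i<j$, $q_i\le1-\varepsilon$ and $q_j\ge\varepsilon>0$, then
\[
j-i\le\frac{2\log(1/\varepsilon)}{c_1}\cdot\frac{j}{\log j}.
\]
\end{corollary}

\begin{proof}
The set $(\Sn_i\setminus\mathcal D)\cup(\Sn_j\cap\mathcal D)$ is a pattern-free code with $\alpha_i,\alpha_j\ge\varepsilon$. By~(\ref{pair}) and Theorem~\ref{main}(c), $(j/i)^{c_1\log j}\le\varepsilon^{-2}$. Now use $j-i\le j\log(j/i)$.
\end{proof}

In particular, the length at which a random permutation comes to contain a given long pattern is sharply determined, whatever the pattern is. Altschuler, Dubroff and Tikhomirov~\cite{adt} proved concentration for the time that an optimal \emph{online} algorithm needs to embed a pattern. We know of no earlier result that covers ordinary containment for all patterns or all classes.

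\section{Open problems}
What is the best factor in place of $\log(n+1)$ in~(\ref{local})? It cannot grow faster than $n^{1/3}$, for the following reason. Baik, Deift and Johansson~\cite{bdj} proved that the longest increasing subsequence of a random element of $\Sn_n$ has length at most $2\sqrt n+sn^{1/6}$ with probability tending to $F(s)\in(0,1)$, where $F$ is the continuous Tracy--Widom distribution function. Let $\mathcal D$ be the class of permutations with no increasing subsequence longer than $k$, and put $i:=\lceil k^2/4\rceil$ and $j:=i+\lceil i^{2/3}\rceil$. Then $q_i\to F(0)$ and $q_j\to F(-1)$ as $k\to\infty$. So for some $n\in[i,j)$, the set $\Sn_n\setminus\mathcal D$ has density bounded away from 0 and 1, while its shadow gains only $O(n^{-2/3})$. Is the truth a power of $n$, and are increasing subsequences extremal in order of magnitude?

The logarithmic gain does not extend to the substring-pattern order of~\cite{vr}, in which patterns must be consecutive. There the permutations whose largest entry lies in the first half have density about $1/2$, and their shadow gains only $O(1/n)$. What is the analogue of Corollary~\ref{limit} for that order?

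\end{document}
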